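\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\hu}{\hat u}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
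\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Small-Noise Gap of the Laplace Lower Bound\\ in Bayesian Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading term of the Kullback--Leibler divergence between a posterior and its Laplace approximation, averaged over the data, as the noise variance $\eps$ tends to zero. This average is the gap of the Laplace lower bound on the expected information gain (EIG), for which Gruhlke, Hanu, Schillings and Wacker give the rate $\cO(\eps^{1/2})$. We consider smooth forward maps $G(u)=Au+F(u)$ from $\R^d$ to $\R^{d+m}$ and impose no convexity, injectivity or rank condition. For almost every matrix $A$, the gap equals $(\fa+o(1))\eps$ if $G$ is injective or $m\ge5$. In every other case it is asymptotic to a positive constant times $\eps^{m/2-1}$. All constants are explicit. For non-injective models the bound therefore becomes tight exactly when $m\ge3$, and it attains the rate $\eps$ exactly when $m\ge4$. Mixing in a small multiple of the prior makes the bound tight for all $m\ge1$.
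\end{abstract}

\noindent\textbf{Key words.} optimal experimental design, Laplace approximation, Kullback--Leibler divergence, small-noise limit, transversality

\smallskip
\noindent\textbf{AMS subject classifications.} 62K05, 62F15, 41A60, 58K30

\section{Introduction}

Bayesian optimal experimental design (BOED) ranks experiments by their expected information gain. Since the EIG involves the intractable posterior density, it is often replaced by a variational lower bound. The gap of such a bound is the Kullback--Leibler (KL) divergence between the posterior and its surrogate, averaged over all data that the experiment might produce.

Gruhlke, Hanu, Schillings and Wacker \cite{GHSW} use the Laplace approximation as the surrogate. Their main theorem \cite[Section 3.1 and Theorem A.1]{GHSW} bounds the divergence by $\cO(\eps^{1/2})$ for given observations. They state the same rate for the average when the local bound on the third derivatives is integrable in the data.

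In this work we replace both bounds by exact asymptotics. The average is the substantial part. It is influenced by rare data for which the posterior has two distant modes, and such data exist whenever the image of the forward map crosses itself. Whether they dominate depends on the number of observations in excess of the number of parameters.

\subsection{Literature overview}

The variational lower bound is due to Barber and Agakov \cite{BA}; see \cite{Foster} for its use in BOED. Laplace approximations also enter BOED through plug-in formulas \cite{LSTW}, importance sampling \cite{Beck} and multimodal variants \cite{Long}. Those estimators are not variational lower bounds, and their error is a different quantity from the gap studied here.

For given data the Laplace approximation is well understood. The Hellinger rate $\eps^{1/2}$ was proved in \cite{SSW}, and non-asymptotic bounds with explicit dependence on the dimension appear in \cite{HK,KGB,Kat,Spok}. Dehaene \cite{Deh} approximates the KL divergence in the opposite direction by an expression in the third derivatives, for log-concave targets. Eg\'ea, Gu, Rudolf and Sprungk \cite{EGRS} obtain the rate $\eps$ in $\chi^2$-divergence, and hence in KL divergence, when the tails are dominated by those of the approximation. Skew-symmetric corrections reach the rate $\eps^2$ and beyond, in probability \cite{MY,PK}. The rate $\eps$ for given data should thus be regarded as known. These results assume nondegeneracy and separation, either for the given data or on an event of high probability. The divergence can be of order $1/\eps$ outside that event, so they do not determine its expectation.

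Large errors caused by confusing distant parts of a signal manifold are known in communication theory as the threshold effect \cite{Shannon}. Statements for almost every linear perturbation go back to \cite{Mather,SYC}; see \cite{Ichiki} for recent results on multiple points. For time-delay embeddings, Schroer, Sauer, Ott and Yorke \cite{SSOY} predicted a power law, with the excess dimension as exponent, for the measure of points near self-intersections. Bara\'nski, Gutman and \'Spiewak \cite{BGS} proved a corresponding upper bound with an arbitrarily small loss in the exponent. We borrow this geometric picture, but need an estimate that has no such loss and remains valid near singular points. To our knowledge, the asymptotics of the averaged divergence have not been determined before.

\subsection{Main ideas and contributions of the paper}

The gap splits into a local and a nonlocal part. The local part comes from the skewness of the posterior. The nonlocal part comes from data for which the mode lies on the wrong sheet of the image of $G$. With $m$ excess observations, these data have probability of order $\eps^{m/2}$ and a cost of order $1/\eps$. Making this precise leads to the following results.

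\begin{itemize}
\item \textit{Exact asymptotics of the gap.} For almost every linear part of the forward map we find the rate and the constant, for all $m\ge0$ (Theorem~\ref{thm:main}). Self-intersections and rank-deficient Jacobians are allowed. The exponent improves from $1/2$ to $1$ when $G$ is injective or $m\ge4$.
\item \textit{Conditions for a given model.} The same conclusions hold for any individual map that satisfies explicit geometric conditions (Theorem~\ref{thm:det}).
\item \textit{Failure of tightness.} For non-injective maps with $m\le2$ the gap does not vanish. In particular, integrability of the third derivatives does not suffice for the averaged bound stated in \cite{GHSW}.
\item \textit{A safeguarded bound.} Adding a small multiple of the prior to the surrogate restores tightness for all $m\ge1$ (Corollary~\ref{cor:def}).
\end{itemize}

Section~\ref{sec:boed} describes the design problem and Section~\ref{sec:laplace} states the results. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:concl} lists open questions. The proofs are collected in Appendix~\ref{app}.

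\subsection{Notation}

We write $|\cdot|$ for Euclidean and operator norms, $B_R$ for the closed ball of radius $R$ about $0$ in $\R^d$, and $\omega_m$ for the volume of the unit ball of $\R^m$. Lebesgue measure, Hausdorff measure and the standard Gaussian measure on $\R^j$ are denoted by $\vol$, $\cH^j$ and $\gamma_j$. For $G\colon\R^d\to\R^k$, let $s(u)$ be the smallest singular value of $DG(u)$ and $J(u)=\det(DG(u)^\top DG(u))^{1/2}$.

A nondecreasing function $K\colon[1,\infty)\to[1,\infty)$ is \emph{moderate} if $\log K(R)=o(R^2)$. This class contains $e^{CR}$ and is closed under sums, products and dilations of the argument. A map has \emph{moderate growth} if it is bounded on $B_R$ by a moderate function of $R$. The letters $c,C$ denote positive constants and $K$ denotes a moderate function. They may change from line to line and never depend on $\eps$.

\section{Bayesian optimal experimental design with small noise}\label{sec:boed}

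We fix a design and suppress it from the notation. The observation is
\begin{equation}\label{eq:model}
y=G(u)+\sqrt\eps\,\xi\in\R^k,\qquad k=d+m,\quad m\ge0,
\end{equation}
where $u\in\R^d$ has density $\pi_0=e^{-V}$ and $\xi\sim\gamma_k$ is independent of $u$. A noise covariance $\eps\Gamma$ is handled by replacing $G$ with $\Gamma^{-1/2}G$. Repeating an experiment $M$ times corresponds to $\eps=1/M$, because the sample mean is sufficient. The posterior $\nu_y$ has density proportional to $e^{-I/\eps}$, where
\[
I(v)=\tfrac12|y-G(v)|^2+\eps V(v).
\]

\begin{assumption}\label{ass:reg}
The maps $G$ and $V$ are of class $C^3$, they and their derivatives up to order three have moderate growth, and $V(v)\ge c|v|^2-C$.
\end{assumption}

\begin{remark}
Gaussian priors are admissible. The conditions on $V$ are preserved by a Bayesian update with a forward map of the same class. They therefore hold at every step of a sequential design.
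\end{remark}

\subsection{Utility function and lower bound}

The utility is $\mathrm{EIG}=\E\,\KL(\nu_y\,\|\,\pi_0)$. Let $\hu=\hu(y)$ be any measurable choice of a global minimizer of $I$ and put $H=\nabla^2I(\hu)$. The Laplace approximation is $\cL_y=\mathcal N(\hu,\eps H^{-1})$. Identifying measures with their densities, we have
\begin{equation}\label{eq:gap}
\mathrm{EIG}=\E\log\frac{\cL_y(u)}{\pi_0(u)}+\Delta(\eps),\qquad
\Delta(\eps):=\E\,\KL(\nu_y\,\|\,\cL_y)\ge0 .
\end{equation}
The first term is the Laplace lower bound and $\Delta(\eps)$ is its gap. Under our hypotheses $H$ is almost surely invertible (Lemma~\ref{lem:hess}).

\section{Laplace approximation for EIG estimation}\label{sec:laplace}

\subsection{Given observations}

We begin in the setting of \cite[Section 3.1]{GHSW}. Let $I_\eps=\Phi_\eps+\eps V$ for general potentials $\Phi_\eps$, and let $\nu_\eps$ have density proportional to $e^{-I_\eps/\eps}$.

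\begin{assumption}\label{ass:fixed}
The functions $\Phi_\eps$ and $V$ are of class $C^3$, and the following holds as $\eps\to0$.
\begin{enumerate}
\item $I_\eps$ has a unique minimizer $u_\eps$, with $I_\eps(u_\eps)=0$, $u_\eps\to u_\star$ and $\nabla^2\Phi_\eps(u_\eps)\to H_\star>0$.
\item For every $R>0$, $\liminf_\eps\inf_{|v-u_\eps|\ge R}I_\eps(v)>0$ and $\limsup_\eps\sup_{B_R}|D^3\Phi_\eps|<\infty$.
\item $\liminf_\eps\inf\Phi_\eps>-\infty$, and $\int|v|^2\pi_0(v)^\vartheta\dd v<\infty$ for all $\vartheta\in(0,1)$.
\end{enumerate}
\end{assumption}

The first two items restate the assumption of \cite{GHSW}. The third holds for Gaussian priors and least-squares potentials with bounded data. Some tail condition is needed. For example, $I_\eps(v)=\frac12\tanh^2v+\eps\log(1+v^2)$ satisfies the first two items, but $\nu_\eps$ has Cauchy tails and the divergence is infinite.

\begin{proposition}\label{prop:fixed}
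Let Assumption~\ref{ass:fixed} hold and put $\cL_\eps=\mathcal N(u_\eps,\eps\nabla^2I_\eps(u_\eps)^{-1})$. Then $\KL(\nu_\eps\|\cL_\eps)=\cO(\eps)$. If moreover $D^3\Phi_\eps(v_\eps)\to\mathsf T$ whenever $v_\eps\to u_\star$, then
\[
\eps^{-1}\KL(\nu_\eps\|\cL_\eps)\to\tfrac1{72}\,\E\big[\mathsf T[\zeta,\zeta,\zeta]^2\big],\qquad\zeta\sim\mathcal N(0,H_\star^{-1}).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

\subsection{Averaging over the observations}

We return to \eqref{eq:model}. Proposition~\ref{prop:fixed} suggests the local constant
\begin{equation}\label{eq:a}
\fa=\int a(u)\pi_0(u)\dd u,\qquad
a(u)=\tfrac18\,\E\big[\langle DG(u)\zeta,\,D^2G(u)[\zeta,\zeta]\rangle^2\big],
\end{equation}
where $\zeta\sim\mathcal N(0,(DG(u)^\top DG(u))^{-1})$.

For the nonlocal constant, put $W(u,v)=G(u)-G(v)$ and consider the set of double points
\[
\cZ=\{(u,v):u\ne v,\ W(u,v)=0\}.
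\]
If $DW$ is surjective on $\cZ$, then $\cZ$ is empty or a manifold of dimension $d-m$. It carries the measure $\mathrm d\lambda=\det(DW\,DW^\top)^{-1/2}\dd\cH^{d-m}$. For $m\ge1$ we set
\begin{equation}\label{eq:b}
\fb_m=\frac{\omega_m}2\int_{\cZ}|DG(v)(u-v)|^2\;
\E\Big[\big(\chi_m^2+2V(u)-2V(v)\big)_+^{m/2}\Big]\,\pi_0(u)J(v)\dd\lambda(u,v),
\end{equation}
where $\chi^2_m$ is a chi-square variable with $m$ degrees of freedom. For $m=0$ we set
\begin{equation}\label{eq:b0}
\fb_0=\tfrac12\,\E\,|DG(u^*)(u-u^*)|^2,
\end{equation}
where $u^*$ minimizes $V$ on $G^{-1}(G(u))$. This point is almost surely unique in the results below.

\begin{theorem}\label{thm:main}
Let $V$ be as in Assumption~\ref{ass:reg}. If $m=0$, assume also that the level sets of $V$ have measure zero. Let $F\in C^\infty(\R^d,\R^{d+m})$, and suppose that $F$ and each of its derivatives have moderate growth. Then for Lebesgue-almost every $A\in\R^{(d+m)\times d}$, the forward map $G(u)=Au+F(u)$ satisfies, as $\eps\to0$,
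\[
\Delta(\eps)=
\begin{cases}
(\fa+o(1))\,\eps & \text{if $G$ is injective or $m\ge5$},\\[2pt]
(\fa+\fb_4+o(1))\,\eps & \text{if $G$ is not injective and $m=4$},\\[2pt]
(\fb_m+o(1))\,\eps^{m/2-1} & \text{if $G$ is not injective and $m\le3$}.
\end{cases}
\]
In each case the constants that appear are finite, and $\fb_m>0$ in the last two cases.
\end{theorem}

The theorem combines an analytic statement about a single map with a geometric statement about almost all maps. The two are linked by the following notions. For $R\ge1$ and $\ell,\tau>0$, let
\[
S(R,\ell,\tau)=\big\{u\in B_R:\ |G(v)-G(u)|\le\tau|v-u|\text{ for some $v\in B_R$ with }0<|v-u|\le\ell\big\}.
\]

\begin{definition}\label{def:geom}
Let $q\ge0$ and $\theta=1-\frac1{4d}$.
\begin{enumerate}
\item $G$ is \emph{$q$-separated} if for every $\beta\in(0,1)$ there is a moderate $K$ such that, for all $R\ge1$,
\begin{align}
\vol S(R,\ell,\tau)&\le K(R)\,\ell^\beta\tau^q\qquad(0<\tau\le\ell),\label{eq:S1}\\
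\int_{B_R}J(v)^{-\theta}\dd v&\le K(R).\label{eq:S2}
\end{align}
\item $G$ is \emph{stably injective} if $|G(u)-G(v)|\ge|u-v|/K(R)$ on $B_R$ for a moderate $K$.
\item $G$ has \emph{simple crossings} if $DW$ is surjective on $\cZ$ and $\lambda$-almost every pair in $\cZ$ is simple. A pair $(u,v)$ is \emph{simple} if $J(u)J(v)>0$ and, in addition, $G^{-1}(G(u))=\{u,v\}$ when $m\ge1$, or $V(u)\ne V(v)$ when $m=0$.
\end{enumerate}
\end{definition}

A $q$-separated map is $q'$-separated for all $q'\in[0,q]$, since \eqref{eq:S1} is trivial for $\tau>1$. A stably injective map is $q$-separated for every $q$, since $J\ge K(R)^{-d}$ on $B_R$ and $S(R,\ell,\tau)$ is empty for $\tau<1/K(R)$.

\begin{theorem}\label{thm:det}
Let Assumption~\ref{ass:reg} hold and let $G$ be $q$-separated. Then $\fa<\infty$ if $q>3$, and:
\begin{enumerate}
\item If $q>4$, then $\Delta(\eps)=(\fa+o(1))\eps$. If $q\le4$, then $\Delta(\eps)=\cO(\eps^{q/2-1})$.
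\item Suppose that $q=m\le4$ and that $G$ has simple crossings. Then $\eps^{1-m/2}\Delta(\eps)$ converges to $\fb_m$ for $m\le3$ and to $\fa+\fb_4$ for $m=4$. The constant $\fb_m$ is finite, and it is positive if and only if $G$ is not injective.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices~\ref{app:split}--\ref{app:far}. \end{proof}

\begin{theorem}\label{thm:gen}
Let $F$ and $V$ be as in Theorem~\ref{thm:main}. For almost every $A$, the map $G(u)=Au+F(u)$ is $m$-separated, has simple crossings, and is either stably injective or not injective.
\end{theorem}
\begin{proof} See Appendix~\ref{app:gen}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A$ as in Theorem~\ref{thm:gen}. If $G$ is injective or $m\ge5$, then $G$ is $5$-separated and the first part of Theorem~\ref{thm:det} applies. Otherwise the second part applies.
\end{proof}

\begin{remark}
Every case of Theorem~\ref{thm:main} occurs. For $m\le d$, let $F$ take the same value at two points where the ranges of $DF$ together span $\R^k$. By the implicit function theorem, $G$ is then non-injective for all small $A$. Injective examples are given in Section~\ref{sec:near}.
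\end{remark}

\subsection{A safeguarded lower bound}

A mode on the wrong sheet is expensive because Gaussian tails are thin. Following the defensive mixtures of importance sampling \cite{Hest}, we may use $(1-\eps^2)\cL_y+\eps^2\pi_0$ as the surrogate. This gives the lower bound
\[
\mathrm{EIG}\ge\E\log\Big((1-\eps^2)\frac{\cL_y(u)}{\pi_0(u)}+\eps^2\Big),
\]
which requires no further evaluations of $G$ and no further modes. Let $\widetilde\Delta(\eps)$ be its gap.

\begin{corollary}\label{cor:def}
Let Assumption~\ref{ass:reg} hold and let $G$ be $q$-separated with $q\ge1$. Then $\widetilde\Delta(\eps)=\cO(\eps^{\varrho})$ for every $\varrho<\min\{1,(q+1)/4\}$. If $q>3$, then $\widetilde\Delta(\eps)\le(\fa+o(1))\eps$. In the setting of Theorem~\ref{thm:main} with $m\ge1$, this holds with $q=m$ for almost every $A$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

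\section{Examples}\label{sec:examples}

\subsection{Near-linear models}\label{sec:near}

Let $G(u)=Au+\tau_0F(u)$ satisfy Assumption~\ref{ass:reg}, with $A$ injective and $F$ globally Lipschitz. For small $\tau_0$ the map is stably injective, so $\Delta(\eps)=(\fa+o(1))\eps$. For $d=k=1$, formula \eqref{eq:a} becomes
\[
\fa=\tfrac{15}8\,\E\big[G''(u)^2/G'(u)^4\big].
\]
This is positive unless $G$ is affine, so the rate $\eps$ cannot be improved.

The test model $G(u)=Au+\tau_0u^2$ of \cite[Section 7.2]{GHSW}, with $A,\tau_0>0$ and $u\sim\mathcal N(2,1)$, behaves differently. Put $u_c=-A/(2\tau_0)$. Then $W(u,v)=\tau_0(u-v)(u+v-2u_c)$ and $J(u)=2\tau_0|u-u_c|$, so $G$ is $0$-separated and has simple crossings. Since $u^*=u_c+|u-u_c|$, Theorem~\ref{thm:det} gives
\[
\eps\,\Delta(\eps)\to8\tau_0^2\,\E\big[(u_c-u)_+^4\big]>0 .
\]
The constant is very small when $u_c$ lies far in the tail of the prior. The gap nevertheless diverges as $\eps\to0$.

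\subsection{A curve with a node}

Let $G(u)=(u^2,u^3-u)$ and $u\sim\mathcal N(0,1)$, so that $d=m=1$. The function $J$ is bounded away from zero, and
\[
\frac{G(v)-G(u)}{v-u}=\Big(u+v,\ \tfrac34(u+v)^2+\tfrac14(u-v)^2-1\Big).
\]
If this vector has norm at most $\tau\le1/4$, then $|u-v|\ge1$ and $\big||u|-1\big|\le3\tau$. Hence $G$ is $1$-separated. The set $\cZ$ consists of the two simple pairs $\pm(1,-1)$. At each of them $|\det DW|=8$, $J(v)=2\sqrt2$ and $|G'(v)(u-v)|^2=32$. Therefore
\[
\Delta(\eps)=\Big(\frac{16\sqrt2}{\pi\sqrt e}+o(1)\Big)\eps^{-1/2}.
\]
The Gaussian entropy bound gives $\mathrm{EIG}=\cO(\log(1/\eps))$, so the Laplace lower bound tends to $-\infty$. Skew-symmetric corrections of $\cL_y$ do not prevent this, because their densities are at most $2\cL_y$.

In this example Assumption~\ref{ass:fixed} holds along every realization $(u,\xi)$ with $u\ne\pm1$, after normalizing the potential. The third derivatives on $B_R$ are bounded by $C_R(1+|y|)$, which is integrable. The passage from given data to the average fails because the separation of the global minimum degenerates as $u\to\pm1$.

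\section{Conclusions}\label{sec:concl}

We have identified the leading term of the gap of the Laplace lower bound for almost every linear part of a smooth forward map. Four excess observations suffice for the rate $\eps$, and for non-injective models fewer do not.

Our results concern a fixed dimension and a fixed design. Uniformity over a continuum of designs remains open, since tangential crossings may occur at exceptional designs. We also have not shown that the exponents in Corollary~\ref{cor:def} are sharp.

\appendix
\section{Proofs}\label{app}

Throughout, $\sigma=\sqrt\eps\le1/2$.

\subsection{An entropy estimate}\label{app:fixed}

\begin{lemma}\label{lem:ent}
Let $f\colon\R^d\to[0,\infty)$ be measurable, $r(x)=f(x)-|x|^2/2$ and $0<\alpha\le1/4$. Suppose that
\[
|r(x)|\le\alpha|x|^3\quad\text{for }|x|\le\frac1{4\alpha},\qquad
t:=\int_{|x|>1/(4\alpha)}|x|^2e^{-f}\dd x<\infty .
\]
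Then $\int e^{-f}\dd x\ge c_d$, and the probability measure $\nu\propto e^{-f}$ satisfies $\KL(\nu\|\gamma_d)\le C_d(\alpha^2+t)$.

Suppose further that, along a sequence $\sigma\to0$, we have $\alpha=\cO(\sigma)$, $t=o(\sigma^2)$ and $r/\sigma\to P$ pointwise for a cubic form $P$. Then $\sigma^{-2}\KL(\nu\|\gamma_d)\to\frac12\int P^2\dd\gamma_d$.
\end{lemma}

\begin{proof}
Integration over the unit ball gives the lower bound on $\int e^{-f}\dd x$, and hence on $z=\int e^{-r}\dd\gamma_d$. With $\phi(h)=h\log h-h+1\ge0$ we have
\[
z\,\KL(\nu\|\gamma_d)=\int\phi(e^{-r})\dd\gamma_d-\phi(z).
\]
For $|x|\le1/(4\alpha)$,
\[
\phi(e^{-r})=\int_0^{-r}we^w\dd w\le\tfrac12r^2e^{|r|}\le\alpha^2|x|^6e^{|x|^2/4}.
\]
Elsewhere, $f\ge0$ gives $\phi(e^{-r})\le1+\frac12|x|^2e^{-r}$, so the outer region contributes at most $C_d\alpha^4+t$. This proves the bound.

Under the further hypotheses the outer region is negligible. Dominated convergence then gives $\sigma^{-2}\int\phi(e^{-r})\dd\gamma_d\to\frac12\int P^2\dd\gamma_d$. In the same way $(z-1)/\sigma\to-\int P\dd\gamma_d=0$, so $\phi(z)=o(\sigma^2)$.
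\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Substitute $v=u_\eps+\sigma\nabla^2I_\eps(u_\eps)^{-1/2}x$ and put $f=I_\eps/\eps$. By Taylor's theorem, the local hypothesis of Lemma~\ref{lem:ent} holds with $\alpha=C\sigma$ for a large $C$. For $|x|>1/(4\alpha)$ we have $|v-u_\eps|\ge c$, so $I_\eps(v)\ge\delta$ for some fixed $\delta>0$. Also $I_\eps\ge-C+\eps V$. A convex combination of these inequalities gives $I_\eps\ge\delta/2+\vartheta\eps V$ for a small fixed $\vartheta>0$. Hence $t=\cO(\eps^{-1-d/2}e^{-\delta/(2\eps)})$. Under the additional hypothesis, $r(x)/\sigma\to\frac16\mathsf T[h,h,h]$ with $h=H_\star^{-1/2}x$. Both claims now follow from Lemma~\ref{lem:ent}.
\end{proof}

\subsection{Splitting the gap}\label{app:split}

In Appendices~\ref{app:split}--\ref{app:far}, Assumption~\ref{ass:reg} holds and $G$ is $q$-separated. Choose $C_0\ge2$ such that $|v|^2\le C_0(1+V(v)-\min V)$ for all $v$. Define the random radius $\rho\ge1$ by
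\[
\rho^2=C_0\big(1+V(u)-\min V+\tfrac12|\xi|^2\big).
\]
It does not depend on $\sigma$. The inequality $I(\hu)\le I(u)$ gives
\begin{equation}\label{eq:apriori}
|u|,|\hu|,|\xi|\le\rho,\qquad|y-G(\hu)|\le\sigma\rho,\qquad|G(u)-G(\hu)|\le2\sigma\rho .
\end{equation}
The density of $(u,\xi)$ is a constant multiple of $e^{-\rho^2/C_0}$. For $\Omega_n=\{n-1<\rho\le n\}$ and measurable $S\subset\R^d$ we thus have
\begin{equation}\label{eq:slice}
\P(\Omega_n\cap\{u\in S\})\le Ce^{-cn^2}\vol(S\cap B_n).
\end{equation}
In particular $\E K(\rho)<\infty$ for every moderate $K$.

Put
\[
f(v)=\frac{I(v)-I(\hu)}\eps,\qquad Z=\int e^{-f}\dd v,\qquad Q(v)=\tfrac12\langle v-\hu,H(v-\hu)\rangle .
\]
Since $\min V\le I(\hu)/\eps\le I(u)/\eps\le\min V+\rho^2$,
\begin{equation}\label{eq:f}
0\le f(u)\le\rho^2,\qquad f(v)\ge\frac{|y-G(v)|^2}{2\eps}+V(v)-\min V-\rho^2 .
\end{equation}
Moreover $f(v)\le K(\rho)$ for $|v-\hu|\le\sigma$. Together these bounds give
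\begin{equation}\label{eq:Z}
\sigma^de^{-K(\rho)}\le Z\le e^{K(\rho)}.
\end{equation}
By \eqref{eq:apriori} and Taylor's theorem, $|DG(\hu)(u-\hu)|\le K(\rho)(\sigma+|u-\hu|^2)$. Using \eqref{eq:apriori} also in the formula for $\nabla^2I$, we obtain
\begin{equation}\label{eq:Q}
|H-DG(\hu)^\top DG(\hu)|\le K(\rho)\sigma,\qquad Q(u)\le K(\rho)\big(\sigma^2+|u-\hu|^4\big).
\end{equation}

The next estimate is a quantitative form of the argument behind Bulinskaya's lemma; see \cite{AW}.

\begin{lemma}\label{lem:hess}
The matrix $H$ is almost surely invertible, and $\|\log\det H\|_{L^p}\le C_p\log(1/\sigma)$ for $1\le p<\infty$.
\end{lemma}

\begin{proof}
Since $|H|\le K(\rho)$, it suffices to control the smallest eigenvalue $\lambda_1\ge0$ of $H$. Let $e$ be a corresponding unit eigenvector, and suppose that $\rho\le n$ and $\lambda_1\le t\le1/2$. The cylinder
\[
\{\hu+t'e+w:\ |t'|\le t,\ w\perp e,\ |w|\le t^2\}\subset B_{n+1}
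\]
has volume $ct^{2d-1}$, and $|\nabla I|\le K(n)t^2$ on it by Taylor's theorem.

For fixed $v$ with $J(v)>0$, the vector $\nabla I(v)$ is Gaussian given $u$, with covariance $\sigma^2DG(v)^\top DG(v)$. Hence, for every $\delta>0$,
\[
\P(|\nabla I(v)|\le\delta)\le\min\Big\{1,\frac{C\delta^d}{\sigma^dJ(v)}\Big\}\le\Big(\frac{C\delta^d}{\sigma^dJ(v)}\Big)^\theta .
\]
We apply Markov's inequality to the volume of $\{v\in B_{n+1}:|\nabla I(v)|\le K(n)t^2\}$ and use \eqref{eq:S2}. This gives
\[
\P(\Omega_n\cap\{\lambda_1\le t\})\le K(n)\sigma^{-d}t^{2d\theta-2d+1}=K(n)\sigma^{-d}t^{1/2}.
\]
Taking the geometric mean with $\P(\Omega_n)\le Ce^{-cn^2}$ and summing over $n$ yields $\P(\lambda_1\le t)\le C\sigma^{-d/2}t^{1/4}$. Thus $\P(\lambda_1\le\sigma^{2d}e^{-x})\le Ce^{-x/4}$ for $x\ge0$, which proves the claim.
\end{proof}

Write $D=\KL(\nu_y\|\cL_y)$. The conditional law of $u$ given $y$ is $\nu_y$, so
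\[
D=\E\Big[\log\frac{(2\pi\eps)^{d/2}}{Z\sqrt{\det H}}-f(u)+\frac{Q(u)}\eps\,\Big|\,y\Big].
\]
Define the local and nonlocal parts by
\[
N=D-\eps^{-1}\E\big[Q(u)\mathbf 1_{\{|u-\hu|>\sqrt\sigma\}}\,\big|\,y\big],\qquad
T=\E\big[Q(u);\,|u-\hu|>\sqrt\sigma\big].
\]
By \eqref{eq:f}--\eqref{eq:Q}, Lemma~\ref{lem:hess} and the conditional Jensen inequality,
\begin{equation}\label{eq:split}
\Delta(\eps)=\E N+\sigma^{-2}T,\qquad\|N\|_{L^p}\le C_p\log(1/\sigma)\quad(1\le p<\infty).
\end{equation}

\subsection{The local part}\label{app:local}

\begin{lemma}\label{lem:local}
Let $1\le q\le5$ and $0<b<(q+1)/2$. There are events $\cG_\sigma$ with $\P(\cG_\sigma^c)=\cO(\sigma^b)$ such that $|N-D|\le C\sigma^3$ on $\cG_\sigma$ for small $\sigma$. If $b\le2$, then $\E[D;\cG_\sigma]=\cO(\sigma^b)$. If $b>2$, then $\fa<\infty$ and $\E[D;\cG_\sigma]=(\fa+o(1))\sigma^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the event.} Choose $\eta,\beta\in(0,1)$ with $(1-\eta)(q+\beta)>2b$, and put $\delta=\sigma^{1-\eta}$. Let $R_i=C_i\sqrt{\log(1/\sigma)}$ for $i=1,2$, where $C_1<C_2$ are so large that, for small $\sigma$,
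\begin{equation}\label{eq:radii}
\P(\rho>R_1)\le\sigma^3,\qquad e^{R_1^2}\int_{|v|>R_2}|v|^2\pi_0(v)\dd v\le\sigma^{d+6}.
\end{equation}
Every moderate function of $R_2$ is $\sigma^{-o(1)}$. Let $\cG_\sigma$ be the event that $\rho\le R_1$ and
\begin{equation}\label{eq:good}
|G(v)-G(u)|\ge\min\{\sqrt\delta\,|v-u|,\ \delta\}\qquad\text{for all }v\in B_{R_2}.
\end{equation}
Suppose that $\rho\le R_1$ and that \eqref{eq:good} fails at $v$. Let $\ell$ be the smallest of the numbers $2^j\sqrt\delta$, $j\ge0$, with $|v-u|\le\ell$. Then $u\in S(R_2,2\ell,2\delta/\ell)$. Since $\pi_0$ is bounded and $\beta<q$, \eqref{eq:S1} gives
\[
\P(\cG_\sigma^c)\le\sigma^3+K(R_2)\sum_\ell\ell^{\beta-q}\delta^q\le\sigma^3+\sigma^{-o(1)}\delta^{(q+\beta)/2}=\cO(\sigma^b).
\]
In Steps 2--4 we work on $\cG_\sigma$ with $\sigma$ small. All estimates there are uniform on this event.

\emph{Step 2: the mode.} By \eqref{eq:good}, $s:=s(u)\ge\sqrt\delta$, so $\sigma/s^2\le\sigma^\eta$. Let $\kappa=K(\rho)$ bound the first three derivatives of $G$ and $V$ on $B_{\rho+1}$. Put $|h|_u=|DG(u)h|\ge s|h|$ and $U=\{v:|v-u|\le s/\kappa\}\subset B_{\rho+1}$. For $v\in U$, Taylor's theorem gives
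\begin{equation}\label{eq:U}
\tfrac12|v-u|_u\le|G(v)-G(u)|\le s,\qquad|DG(v)h-DG(u)h|\le\frac{\kappa|v-u|}s\,|h|_u .
\end{equation}
For $v\in B_{R_2}\setminus U$, \eqref{eq:good} gives
\begin{equation}\label{eq:notU}
|G(v)-G(u)|\ge\delta/\kappa .
\end{equation}
As $2\sigma\rho<\delta/\kappa$, \eqref{eq:apriori} forces $\hu\in U$. Hence $|\hu-u|_u\le4\sigma\rho$ and $|\hu-u|\le4\sigma\rho/s=o(s/\kappa)$. By \eqref{eq:Q} and \eqref{eq:U},
\[
\langle h,Hh\rangle=(1+o(1))\,|h|_u^2\qquad\text{uniformly in }h.
\]

\emph{Step 3: the cubic remainder.} On $U$ we have $|DG(v)h|\le2|h|_u$ and $|G(v)-y|\le2s$. Also $\eps\le s$. Therefore
\[
D^3I(v)[h,h,h]=3\langle DG(v)h,D^2G(v)[h,h]\rangle+\langle G(v)-y,D^3G(v)[h,h,h]\rangle+\eps D^3V(v)[h,h,h]
\]
is at most $9\kappa s^{-2}|h|_u^3$ in absolute value. Substitute $v=\hu+\sigma H^{-1/2}x$, so that $|v-\hu|_u=(1+o(1))\sigma|x|$, and put
\[
\alpha=2\kappa\sigma/s^2\le\sigma^{\eta-o(1)}.
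\]
If $|x|\le1/(4\alpha)$, then $|v-\hu|\le(1+o(1))s/(8\kappa)$, so the segment from $\hu$ to $v$ lies in $U$. Thus $r=f-|x|^2/2$ satisfies $|r|\le\alpha|x|^3$ for these $x$.

\emph{Step 4: the tail.} We claim that
\begin{equation}\label{eq:tail}
\int_{|x|>\sigma^{-\eta/3}}|x|^2e^{-f}\dd x\le C\sigma^3 .
\end{equation}
Since $|H|\le\sigma^{-o(1)}$, we have $|x|^2\dd x\le\sigma^{-d-2-o(1)}|v-\hu|^2\dd v$. By \eqref{eq:f} and \eqref{eq:radii}, the points $v\notin B_{R_2}$ contribute at most $\sigma^{4-o(1)}$. At the remaining points of the domain, $|v-u|_u\ge(1-o(1))\sigma^{1-\eta/3}$. Then \eqref{eq:U} and \eqref{eq:notU} give $|G(v)-y|\ge\sigma^{1-\eta/3}/3$, and \eqref{eq:f} gives $f\ge\sigma^{-2\eta/3}/18-R_1^2$. Their contribution is smaller than any power of $\sigma$, which proves \eqref{eq:tail}.

The domain in \eqref{eq:tail} contains $\{|x|>1/(4\alpha)\}$. It also contains $\{|v-\hu|>\sqrt\sigma\}$, because $|x|\ge(1-o(1))\sigma^{-\eta/2}$ on that set. Since $Q/\eps=|x|^2/2$, Lemma~\ref{lem:ent} yields
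\begin{equation}\label{eq:Dbound}
|N-D|\le C\sigma^3,\qquad D\le C(\alpha^2+\sigma^3).
\end{equation}

\emph{Step 5: integration.} If $|u|\le n$ and $s(u)<\tau$, then $u\in S(n+1,\tau,\tau)$. By \eqref{eq:S1} and \eqref{eq:slice},
\[
\P(\Omega_n\cap\{s(u)<\tau\})\le K(n)e^{-cn^2}\tau^{q+\beta}.
\]
As $2b<q+\beta$, it follows that $\E[K(\rho)s(u)^{-2b}]<\infty$ for every moderate $K$. For $b\le2$ the claim follows from \eqref{eq:Dbound} and $\alpha^2\le\alpha^b$.

For $b>2$, both $\sigma^{-2}D\mathbf 1_{\cG_\sigma}$ and $a(u)$ are bounded by the integrable variable $C(1+\kappa^2s^{-4})$. Fix $(u,\xi)$ and a sequence $\sigma\to0$ along which $(u,\xi)\in\cG_\sigma$. Then $\hu\to u$ and $H\to g:=DG(u)^\top DG(u)$. Consequently
\[
r(x)/\sigma\to\tfrac12\langle DG(u)h,D^2G(u)[h,h]\rangle,\qquad h=g^{-1/2}x,
\]
and Lemma~\ref{lem:ent} gives $\sigma^{-2}D\to a(u)$. Thus $\mathbf 1_{\cG_\sigma}(\sigma^{-2}D-a(u))\to0$ pointwise. Dominated convergence and $\P(\cG_\sigma^c)\to0$ finish the proof.
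\end{proof}

By \eqref{eq:split} and H\"older's inequality, $\E[|N|;\cG_\sigma^c]\le C_p\log(1/\sigma)\sigma^{b(1-1/p)}$ for every $p\ge1$. Since $b$ ranges over an open interval and $q$ may be decreased, we conclude that
\begin{equation}\label{eq:EN}
\begin{aligned}
\E N&=\cO(\sigma^b)\quad\text{for all }b<\min\{2,(q+1)/2\}&&\text{if }q\ge1,\\
\E N&=(\fa+o(1))\sigma^2,\quad\fa<\infty&&\text{if }q>3.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:def}]
We may assume $q\le5$. Let $\widetilde D$ be the divergence of $\nu_y$ from the mixture. Keeping only the first component gives $\widetilde D\le D+2\eps^2$. By \eqref{eq:f} and \eqref{eq:Z} we have $\nu_y/\pi_0\le\sigma^{-d}e^{K(\rho)}$, so keeping only the second gives $\widetilde D\le K(\rho)+C\log(1/\sigma)$. Use the first bound on $\cG_\sigma$ and the second, with H\"older's inequality, on $\cG_\sigma^c$. Lemma~\ref{lem:local} then gives both estimates. The last assertion follows from Theorem~\ref{thm:gen}.
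\end{proof}

\subsection{The nonlocal part}\label{app:far}

\begin{lemma}\label{lem:tight}
Let $q<5$. Then $T\le C\sigma^q$, and
\begin{equation}\label{eq:tight}
\lim_{j\to\infty}\ \sup_\sigma\ \sigma^{-q}\,\E\Big[Q(u)\mathbf 1_{\{|u-\hu|>\sqrt\sigma\}};\ |u-\hu|\le1/j\ \text{ or }\ \rho>j\Big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1)$ with $4+\beta>q$, and let $\ell=2^i\sqrt\sigma$ with $i\ge1$. The event $\Omega_n\cap\{\ell/2<|u-\hu|\le\ell\}$ is empty unless $\ell<4n$. On this event, \eqref{eq:Q} gives $Q(u)\le K(n)\ell^4$, and \eqref{eq:apriori} gives $u\in S(n,4n\ell,4n\sigma/\ell)$. Since $\sigma/\ell\le\ell$, \eqref{eq:S1} and \eqref{eq:slice} bound its contribution to $T$ by
\[
K(n)e^{-cn^2}\ell^{4+\beta-q}\sigma^q .
\]
Summing over $\ell<4n$ and over $n$ proves the first claim. Restricting the sum to $\ell<2/j$, or to $n>j$, proves the second.
\end{proof}

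\begin{lemma}\label{lem:far}
Let $q=m\le4$ and let $G$ have simple crossings. Then $\sigma^{-m}T\to\fb_m<\infty$, and $\fb_m>0$ if and only if $G$ is not injective.
\end{lemma}

\begin{proof}
\emph{The case $m\ge1$.} Let $P_u$ be the orthogonal projection onto the orthogonal complement of the range of $DG(u)$, and put
\[
\Theta(u,v,\xi)=\frac{\omega_m}2|DG(v)(u-v)|^2\big(|P_u\xi|^2+2V(u)-2V(v)\big)_+^{m/2}\pi_0(u)J(v).
\]
Then $\fb_m=\iint\Theta\dd\lambda\dd\gamma_k$. Let $\varphi$ be continuous with compact support in $\{(u,v,\xi):u\ne v\}$. We first show that
\begin{equation}\label{eq:vague}
\sigma^{-m}\E[Q(u)\varphi(u,\hu,\xi)]\to\iint\varphi\,\Theta\dd\lambda\dd\gamma_k .
\end{equation}
Fix a continuous, compactly supported probability density $\psi$ on $\R^d$. The left side of \eqref{eq:vague} equals
\begin{equation}\label{eq:smear}
\sigma^{-k}\iiint\pi_0(u)\,Q(u)\,\varphi(u,\hu,\xi)\,\psi\Big(\frac{\hu-v}\sigma\Big)\dd u\dd v\dd\gamma_k(\xi).
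\end{equation}
The radius $\rho$ is bounded on the support of the integrand. Hence the integrand is bounded, and it vanishes unless $|v-\hu|\le C\sigma$ and $|W(u,v)|\le C\sigma$. If the support of $\varphi$ misses $\cZ\times\R^k$, both sides of \eqref{eq:vague} therefore vanish for small $\sigma$.

By a partition of unity, we may now assume that $(u,v)$ stays in a compact subset of a chart with coordinates $(z,W)\in\R^{d-m}\times\R^k$. In this chart $\mathrm du\dd v=\mathcal J(z,W)\dd z\dd W$ with $\mathcal J$ continuous, and $\mathcal J(z,0)\dd z$ represents $\lambda$ by the coarea formula. For $d=m$, $\mathrm dz$ is counting measure. The substitution $W=\sigma w$ cancels the factor $\sigma^{-k}$ in \eqref{eq:smear}. It leaves a bounded integrand on a bounded set of $(z,w,\xi)$, so it suffices to find the limit almost everywhere.

Fix $(z,w,\xi)$ and let $(u_\sigma,v_\sigma)$ be the point with coordinates $(z,\sigma w)$. We may assume that $(u_0,v_0)$ is simple. The observation is
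\[
y=G(u_\sigma)+\sigma\xi=G(v_\sigma)+\sigma(w+\xi).
\]
By \eqref{eq:apriori}, $\hu$ is bounded and its limit points lie in $G^{-1}(G(u_0))=\{u_0,v_0\}$. Since $G$ is bi-Lipschitz near both points, $\hu$ is within $\cO(\sigma)$ of $u_\sigma$ or of $v_\sigma$. Write $w+\xi=DG(v_0)x_0+w^\perp$ with $w^\perp$ orthogonal to the range of $DG(v_0)$. Locally uniformly in $x$,
\begin{align*}
\eps^{-1}I(u_\sigma+\sigma x)&\to\tfrac12|\xi-DG(u_0)x|^2+V(u_0),\\
\eps^{-1}I(v_\sigma+\sigma x)&\to\tfrac12|DG(v_0)(x-x_0)|^2+\tfrac12|w^\perp|^2+V(v_0).
\end{align*}
We compare the minima of the two limits. If
\begin{equation}\label{eq:wrong}
|w^\perp|^2<|P_{u_0}\xi|^2+2V(u_0)-2V(v_0),
\end{equation}
then $(\hu-v_\sigma)/\sigma\to x_0$, and $Q(u_\sigma)\to\frac12|DG(v_0)(u_0-v_0)|^2$ by \eqref{eq:Q}. If the reverse strict inequality holds, then $\hu\to u_0$ and the integrand vanishes for small $\sigma$. Equality occurs only on a null set of $w$.

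Now $\mathrm dw=J(v_0)\dd x_0\dd w^\perp$ and $\int\psi(x_0)\dd x_0=1$. The vectors $w^\perp$ satisfying \eqref{eq:wrong} form a ball of volume $\omega_m(|P_{u_0}\xi|^2+2V(u_0)-2V(v_0))_+^{m/2}$. This proves \eqref{eq:vague}.

Take test functions $0\le\varphi_j\uparrow1$ with $\varphi_j=1$ wherever $|u-v|\ge1/j$ and $|u|,|v|,|\xi|\le j$. For fixed $j$ and small $\sigma$, $\varphi_j(u,\hu,\xi)>0$ implies $|u-\hu|>\sqrt\sigma$. Hence \eqref{eq:tight}, \eqref{eq:vague} and monotone convergence give $\sigma^{-m}T\to\fb_m$, and the limit is finite by Lemma~\ref{lem:tight}. Finally, $\int\Theta\dd\gamma_k>0$ at every simple pair, and $\lambda\neq0$ if and only if $\cZ\ne\emptyset$.

\emph{The case $m=0$.} By \eqref{eq:S2}, $J>0$ almost everywhere, so $G(u)$ has a density. The critical values of $G$ form a null set by Sard's theorem. So do the values taken at non-simple pairs, being a locally Lipschitz image of an $\cH^d$-null set. Almost surely, therefore, $G^{-1}(G(u))$ consists of regular points with distinct values of $V$. As $V$ is coercive, $u^*$ exists and is unique.

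Local inversion gives points $v_\sigma\to u^*$ with $G(v_\sigma)=y$, and then $V(\hu)\le V(v_\sigma)$. Together with \eqref{eq:apriori} this shows that $\hu\to u^*$. By \eqref{eq:Q} and dominated convergence, $T\to\fb_0<\infty$. If $G$ is injective, then $u^*=u$ and $\fb_0=0$. Otherwise a simple pair provides two disjoint open sets that $G$ maps diffeomorphically onto the same set. Hence $\P(u\ne u^*)>0$ and $\fb_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We use $\Delta(\eps)=\E N+\sigma^{-2}T$. If $q>4$, we may assume $q<5$. Then $\sigma^{-2}T=o(\sigma^2)$ by Lemma~\ref{lem:tight}, and \eqref{eq:EN} gives the claim. If $q=4$, then $\E N=(\fa+o(1))\sigma^2$. If $q<4$, then $\E N=o(\sigma^{q-2})$, by \eqref{eq:split} for $q<2$ and by \eqref{eq:EN} for $2\le q<4$. The remaining assertions follow from Lemmas~\ref{lem:tight} and~\ref{lem:far}.
\end{proof}

\subsection{Almost every linear part}\label{app:gen}

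Besides the parametric transversality theorem, we use three known results.

\begin{itemize}
\item[(M)] \emph{Maximal inequality} \cite[Chapter 2]{Mattila}. For a finite Borel measure $\Lambda$ on $\R^n$, let $M\Lambda(x)=\sup_{\tau>0}\tau^{-n}\Lambda(\{x':|x'-x|\le\tau\})$. Then $\vol\{M\Lambda>L\}\le C_n\Lambda(\R^n)/L$ for all $L>0$.
\item[(E)] \emph{Eilenberg's inequality} \cite[2.10.25]{Federer}. If $E$ is an $\cH^{n+j}$-null subset of a Euclidean space, $j\ge0$, and $\Pi\colon E\to\R^n$ is Lipschitz, then almost every fiber of $\Pi$ is $\cH^j$-null.
\item[(Y)] \emph{Quantitative Sard theorem} \cite{Yomdin}, \cite[Chapter 9]{YC}. Let $n_1\ge n_2$, and let $\Pi$ map the closed unit ball of $\R^{n_1}$ to $\R^{n_2}$ with $\|\Pi\|_{C^j}\le1$. For $0<\tau\le1$, the critical values of $\Pi$ can be covered by $C\tau^{-(n_2-1)-(n_1-n_2+1)/j}$ balls of radius $\tau$, where $C=C(n_1,n_2,j)$.
\end{itemize}

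We apply (Y) with $j=2n_1$ to $\Pi/L$, where $L\ge\max\{1,\|\Pi\|_{C^j}\}$. It shows that the $\tau$-neighborhood of the critical values of $\Pi$ has volume at most $CL^{n_2}\sqrt\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Identify $\R^{k\times d}$ with $\R^{kd}$ by the Frobenius norm. It suffices to treat $A$ in a fixed closed ball $\cA$. Let $\cA'$ be the concentric ball whose radius is larger by $3$. For $u\in\R^d$, $t\in\R$ and $e\in\mathbb S^{d-1}$, define
\[
\Psi_A(u,t,e)=Ae+\int_0^1DF(u+t'te)\,e\dd t'.
\]
This smooth map equals $(G(u+te)-G(u))/t$ for $t\ne0$ and $DG(u)e$ for $t=0$. For $x=(u,t,e)$, the set $\mathcal P_x=\{A':\Psi_{A'}(x)=0\}$ is an affine subspace of dimension $kd-k$, and
\begin{equation}\label{eq:dist}
\dist(A,\mathcal P_x)=|\Psi_A(x)| .
\end{equation}

\emph{Step 1: condition \eqref{eq:S1}.} It suffices to consider $R\in\mathbb N$, $\ell\in2^{\mathbb Z}$ with $\ell\le4R$, $\tau\le\min\{\ell,1\}$, and a sequence of exponents $\beta\uparrow1$. Equip $X=B_R\times[0,2\ell]\times\mathbb S^{d-1}$ with the product measure $\mu$, using counting measure on $\mathbb S^0$. On $X$, the map $\Psi_A$ is $K(R)$-Lipschitz in $(t,e)$, uniformly in $A\in\cA$.

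If $u\in S(R,\ell,\tau)$, then $|\Psi_A(u,t,e)|\le\tau$ for some $t\in(0,\ell]$ and some $e$. Hence $|\Psi_A(u,\cdot)|\le2\tau$ on a set of $(t,e)$ of measure at least $\tau^d/K(R)$, and so
\begin{equation}\label{eq:cover}
\vol S(R,\ell,\tau)\le K(R)\,\tau^{-d}\mu\{|\Psi_A|\le2\tau\}.
\end{equation}
Define a measure on matrices by
\[
\Lambda_{R,\ell}(E)=\int_X\cH^{kd-k}(E\cap\cA'\cap\mathcal P_x)\dd\mu(x).
\]
Its total mass is at most $CR^d\ell$. If $|\Psi_A(x)|\le2\tau$, then by \eqref{eq:dist} the ball of radius $3\tau$ about $A$ contains a ball of $\mathcal P_x$ of radius $\tau$. Thus $\mu\{|\Psi_A|\le2\tau\}\le C\tau^kM\Lambda_{R,\ell}(A)$, and \eqref{eq:cover} becomes
\[
\vol S(R,\ell,\tau)\le K(R)\,\tau^m\,M\Lambda_{R,\ell}(A).
\]
By (M),
\[
\sum_{R,\ell}\vol\{M\Lambda_{R,\ell}>LR^{d+3}\ell^\beta\}\le\frac CL\sum_{R,\ell}R^{-3}\ell^{1-\beta}\le\frac{C_\beta}L .
\]
For almost every $A$ there is therefore an $L$ such that $M\Lambda_{R,\ell}(A)\le LR^{d+3}\ell^\beta$ for all $R$ and $\ell$. This proves \eqref{eq:S1} with $q=m$.

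\emph{Step 2: condition \eqref{eq:S2}.} The number $J(v)$ is the product of the distances of each column of $A+DF(v)$ from the span of the preceding columns. These spans are proper subspaces of $\R^k$. Since $\theta<1$, the integral of $\dist(\cdot,E)^{-\theta}$ over a ball of fixed radius is bounded, uniformly in the center and in the proper subspace $E$. Integrating the columns from last to first gives $\int_{\cA}J(v)^{-\theta}\dd A\le C$ for all $v$. By Fubini's theorem, $\int J(v)^{-\theta}(1+|v|)^{-d-1}\dd v<\infty$ for almost every $A$, which implies \eqref{eq:S2}.

\emph{Step 3: simple crossings.} For $u\ne v$, the map $A\mapsto W(u,v)$ is a submersion. Hence
\[
\mathcal M=\{(u,v,A):u\ne v,\ G(u)=G(v)\}
\]
is a manifold of dimension $kd+d-m$. By parametric transversality, almost every $A$ is \emph{regular}, meaning that $DW$ is surjective on $\cZ$. For regular $A$, no nonzero vector is orthogonal to the ranges of both $DG(u)$ and $DG(v)$ when $(u,v)\in\cZ$. If $m>d$, then $\cZ$ is empty. If $m\le d$, it suffices by (E) to show that the non-simple pairs with regular $A$ form a null set in $\mathcal M$.

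First consider triple points for $m\ge1$. They solve
\[
G(v)-G(u)=0,\qquad G(w)-G(u)=0
\]
in the unknowns $(u,v,w,A)$, with $u,v,w$ distinct. Suppose that a nonzero $(p_1,p_2)\in\R^k\times\R^k$ annihilates the differential of this system at a solution with regular $A$. Varying $A$, $v$ and $w$ gives
\[
p_1(v-u)^\top+p_2(w-u)^\top=0,\qquad DG(v)^\top p_1=0,\qquad DG(w)^\top p_2=0 .
\]
By the first identity, $p_1$ and $p_2$ are nonzero and parallel. The other two then contradict regularity at $(v,w)$. These solutions therefore lie in a manifold of dimension $kd+3d-2k=\dim\mathcal M-m$, whose projection to $\mathcal M$ is null.

Next, the pairs with $J(u)=0$ come from solutions $(u,v,e,A)$ of
\[
G(v)-G(u)=0,\qquad DG(u)e=0,\qquad e\in\mathbb S^{d-1}.
\]
Varying $A$, $v$ and $e$, and using $DG(u)e=0$, we find that an annihilating covector satisfies
\[
p_1(v-u)^\top+p_2e^\top=0,\qquad DG(v)^\top p_1=0,\qquad DG(u)^\top p_2=0 .
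\]
As before it must vanish. These solutions lie in a manifold of dimension $\dim\mathcal M-m-1$, whose projection is again null. The case $J(v)=0$ is symmetric.

Finally let $m=0$. The set $\{V(u)=V(v)\}$ is null in $\R^{2d}$ by hypothesis. Since $\mathcal M$ is an affine bundle over $\{u\ne v\}$, the preimage of this set is null in $\mathcal M$.

\emph{Step 4: the dichotomy.} By parametric transversality, for almost every $A$, zero is a regular value of $\Psi_A(\cdot,0,\cdot)$. For such $A$, a zero of $\Psi_A$ with $t=0$ produces zeros with $t\ne0$, by the implicit function theorem. So $G$ is non-injective whenever $\Psi_A$ has a zero. It remains to show that $G$ is stably injective for almost every $A$ for which $\Psi_A$ has none.

For $R\in\mathbb N$, let $E_R$ be the union of the subspaces $\mathcal P_{(u,t,e)}$ with $|u|^2+t^2\le R^2$. This set is closed, and by \eqref{eq:dist}
\begin{equation}\label{eq:min}
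\min\{|\Psi_A(u,t,e)|:\ |u|^2+t^2\le R^2,\ |e|=1\}=\dist(A,E_R).
\end{equation}
Define $\Pi_R\colon\mathbb S^{d+1}\times\mathbb S^{d-1}\times\R^{kd}\to\R^{kd}$ by
\[
\Pi_R\big((u,t,t'),e,A'\big)=A'-\Psi_{A'}(Ru,Rt,e)\,e^\top .
\]
Its values lie in $E_R$, and every $A'\in E_R$ is the image of a point whose last component is $A'$. If $A'$ lies on the boundary of $E_R$, that point is critical, because a submersion is open.

Cover $\mathbb S^{d+1}\times\mathbb S^{d-1}\times\cA'$ by finitely many closed coordinate balls that do not depend on $R$. In each of them, the $C^j$ norm of $\Pi_R$ is bounded by a moderate function of $R$, for every fixed $j$. Hence (Y) gives
\[
\vol\{A\in\cA:\ 0<\dist(A,E_R)\le\tau\}\le K(R)\sqrt\tau\qquad(0<\tau\le1).
\]
Take $\tau=(R^2K(R))^{-2}$ and apply the Borel--Cantelli lemma. For almost every $A\in\cA$ outside $\bigcup_RE_R$, we obtain $\dist(A,E_R)>(R^2K(R))^{-2}$ for all large $R$. Points $u,v\in B_R$ satisfy $|u|^2+|v-u|^2\le(3R)^2$, so \eqref{eq:min} shows that $G$ is stably injective.
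\end{proof}

\end{document}
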